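# Rounds versus Communication in Distributed Adaptive Polynomial Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** How often must machines synchronize to discover interaction features? We study noisy polynomials of a constant number of variables hidden among $\Theta(d)$ uniform bits. Each machine holds $n$ examples, and the signal $\rho$ tends to zero at most polynomially fast in $d$. When $n\rho^2=o(\log d)$, we show that the optimal total communication in a constant number $r$ of rounds is $\rho^{-2}\min\{d,d^k/n\}$, up to a factor $d^{o(1)}$. Here $k$ is an explicit combinatorial parameter, equal to $\lceil \ell/r\rceil$ for the staircase polynomial of degree $\ell$. For the staircase we also find the exact exponent for larger local samples, up to the threshold at which one machine can learn alone.

## 1 Introduction

Adaptive expansion reaches high-degree monomials cheaply because each stage builds on the discoveries of the last. When the data are spread over many machines, sharing these discoveries takes a round of synchronization. Can the rounds be skipped without losing the savings?

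Agarwal, Beygelzimer, Hsu, Langford and Telgarsky [4] face this question twice. Their algorithm `apple` favors a few large expansions over many small ones. Its parallel version goes further: every machine grows monomials on its own, the selected parents are pooled once, and the feature set is then frozen. They support both choices with experiments.

We determine how far any such design can go on sparse polynomials with uniform Boolean inputs and a weak signal. The basic example is the *staircase*
$$x_1+x_1x_2+\dots+x_1x_2\cdots x_\ell ,$$
in which each monomial is a child of the preceding one. The table gives its optimal total communication, up to $d^{o(1)}$, for $\ell=6$ and polynomially large local samples $n\ge d^5$.

| rounds | 1 | 2 | 3, 4, 5 | 6 |
|---|---|---|---|---|
| $n\rho^2=1$ | $d^6$ | $d^3$ | $d^2$ | $d$ |
| $n\rho^2=\frac12\ln d$ | $d^{3/2}$ | $d^{3/4}$ | $d^{1/2}$ | $d^{1/4}$ |

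In the first row, one round costs as much as the full non-adaptive expansion, whatever the machines compute locally. In the second, growing monomials locally and pooling them by a vote is optimal among one-round protocols, but further rounds still save polynomial factors. The lower bounds allow arbitrary messages, unlimited computation, and reuse of data across rounds.

**Related work.** The closest result is by Dagan and Shamir [8]. They show that identifying one hidden correlation of order $k$ takes $\tilde\Omega(d^k/(n\rho^2))$ bits when $n$ is a sufficiently large polynomial in $d$ and the local signal is weak. It builds on Shamir's hide-and-seek problem [16] and the distributed data processing inequality of Braverman et al. [6]. The bounds of [6, 8] hold for any number of rounds, so on a staircase they cannot exceed the last column of the table. Ours is sensitive to the number of rounds and needs no lower bound on $n$.

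Interaction is known to help in local privacy and in communication-limited estimation [3, 7, 10, 11]. In those separations each user holds one example. In our problem, rounds save at most a factor $d^{o(1)}$ in total communication when $n=1$, so the hierarchy comes from machines holding many examples. Pointer chasing [13] gives the classical round hierarchy and is the model for our induction. Its players hold different pointers, whereas all our machines sample from the same distribution. Depth lower bounds are also known for a prescribed protocol in which agents hold different features [14].

Staircases and their generalization by *leaps* come from the study of neural networks [1, 2]. Our parameter $k$ is a round-limited version of the leap. Threshold voting, with the exponent $(1-\sqrt\alpha)^2$ that appears below, was used for sparse normal means by Amiraz, Krauthgamer and Nadler [5].

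Our proof borrows the Hellinger treatment of rectangles from [6], the truncation of likelihood ratios from [8], and the use of concentration to control a message from [9]. The main new step combines Marton's transport inequality with a matrix bound on a machine's uncertainty about the parent monomial.

## 2 Polynomial expansions over many machines

This section gives the model, the algorithm, and the matching lower bound.

### 2.1 Setting

Fix a known multilinear polynomial $h=\sum_{S\in\mathcal S}\hat h(S)\chi_S$ that depends on all of its $\ell$ variables. Here $\chi_S$ is the product of the variables in $S$, and $\hat h(S)\ne0$ for $S\in\mathcal S$.

The input $x$ is uniform on $\{\pm1\}^{\ell\times d}$, so it consists of $\ell$ *groups* of $d$ base features. An unknown $\theta\in[d]^\ell$ selects one feature from each group. The label $y\in\{\pm1\}$ satisfies
$$\mathbb E[y\mid x]=f_\theta(x):=\rho\,h(x_{1,\theta_1},\dots,x_{\ell,\theta_\ell}).$$
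Revealing the groups to the learner only strengthens a lower bound.

There is an unlimited supply of machines, each holding $n$ independent examples. In each of $r$ rounds, the transcript so far determines a set of speakers and a positive message length for each. The speakers broadcast simultaneously, and each message may depend on the speaker's sample and on the earlier rounds. Randomization is allowed. The output is computed from the transcript, and the *cost* is the worst-case total number of bits. Let $\mathrm{CC}_r$ be the least cost of recovering every $\theta$ with probability at least $2/3$.

Throughout, $h$ and $r$ are fixed, $d\to\infty$, and
$$\rho\to0,\qquad \rho\ge d^{-O(1)},\qquad \frac{n\rho^2}{2\ln d}\to\alpha\in[0,1).\tag{1}$$
We treat two cases.

- **Case I:** $\alpha=0$ and $h$ is arbitrary.
- **Case II:** $0<\alpha<1$ and $h=\sum_{j=1}^\ell\chi_{[j]}$ is the staircase.

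When $\alpha>1$, Hoeffding's inequality shows that one machine learns the staircase by following its largest empirical correlations.

### 2.2 Algorithm description

Suppose $\theta$ is known on $V\subseteq[\ell]$. Multiplying known monomials by up to $k$ base features exposes the variables in
$$\mathrm{cl}_k(V):=V\cup\bigcup\{S\in\mathcal S:|S\setminus V|\le k\}.$$
The algorithm starts from $V=\emptyset$ and performs one such expansion per round, using fresh machines each time.

> **Algorithm 1: one round of width $k$**
>
> *Case I.* For each $S\in\mathcal S$ with $1\le|S\setminus V|\le k$, consider all ways of completing $\theta$ on $S$. Each speaker sends the sign of the empirical correlation of $y$ with each resulting monomial. Choose the completion whose sum of signs is largest in magnitude.
>
> *Case II.* Each speaker starts from the longest known monomial and expands it locally through the next $k$ groups, or all remaining groups if fewer. It keeps a child $\chi$ when $\sum_ty_t\chi(x_t)\ge\sqrt{2n\ln d}$. It sends the surviving monomials of the last stage, up to $(1+\ln^2d)^k$ of them. Choose the monomial sent most often.

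The alternative is to broadcast $O(\rho^{-2}\log d)$ raw examples in one round.

### 2.3 Round-limited leaps and the optimal communication

Define
$$k_r(h):=\min\{k:\mathrm{cl}_k^{\,r}(\emptyset)=[\ell]\},\qquad \beta:=(1-\sqrt\alpha)^2,\qquad C_k:=\frac1{\rho^2}\min\Big\{d,\ \frac{d^{k\beta}}n\Big\},$$
where $\mathrm{cl}_k^{\,r}$ is the $r$-fold iterate. For the staircase, $k_r(h)=\lceil\ell/r\rceil$. For $r\ge\ell$, $k_r(h)$ is the leap of [2].

**Theorem 1.** *Assume (1) and Case I or II. Then*
$$\mathrm{CC}_r=d^{\pm o(1)}\,C_k\qquad\text{for }k=k_r(h).$$
*Moreover, for every fixed $\varepsilon>0$, an $r$-round protocol of cost at most $d^{-\varepsilon}C_k$ recovers a uniformly random $\theta$ with probability $o(1)$.*

Thus the better of Algorithm 1 and shipping raw data is optimal. No method of sketching or compression gains a polynomial factor over both, at any value of $n$ allowed by (1).

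For the staircase, the two resources enter the exponent as separate factors. Synchronization reduces the degree from $\ell$ to $\lceil\ell/r\rceil$, and local data multiply it by $(1-\sqrt\alpha)^2$. Local selection therefore improves the exponent only when each machine holds a constant fraction of the sample it would need to learn alone.

The theorem does not cover general $h$ with $\alpha>0$. There the sizes of the coefficients enter the exponent, and we leave it open.

### 2.4 Prediction error and frozen feature sets

The obstruction also applies to prediction and to feature selection.

**Corollary 2.** *Assume (1) and Case I or II. Fix $k\in[\ell]$ and $\varepsilon>0$, and let $\theta$ be uniform. Consider an $r$-round protocol of cost at most $d^{-\varepsilon}C_k$, and put $V=\mathrm{cl}_{k-1}^{\,r}(\emptyset)$.*

*(a) Any predictor $\hat f$ computed from the transcript satisfies, with probability $1-o(1)$,*
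$$\|\hat f-f_\theta\|_{L^2}^2\ge\rho^2\Big(\sum_{S\not\subseteq V}\hat h(S)^2-o(1)\Big).$$

*(b) Suppose $h$ is the staircase and $r(k-1)<\ell$. Any set of at most $F$ monomials computed from the transcript contains the top monomial of $f_\theta$ with probability at most $F/d^{\,\ell-r(k-1)}+o(1)$.*

For $k\ge2$, the error in (a) is attained with $d^{o(1)}C_{k-1}$ bits, by recovering $\theta$ on $V$.

To interpret (b), take $n\rho^2=1$, $n\ge d$, and a budget of $d^{1+o(1)}$ bits. This is enough to learn the staircase in $\ell$ rounds. If the feature set is instead frozen after one round, it needs $\Omega(d^{\ell-1})$ members to contain the top monomial with constant probability. This holds for every local selection heuristic and every way of merging the selections.

## References

1. E. Abbe, E. Boix-Adserà, M. Brennan, G. Bresler, D. Nagaraj. The staircase property: how hierarchical structure can guide deep learning. *NeurIPS*, 2021.
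2. E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. *COLT*, 2023.
3. J. Acharya, C. Canonne, Z. Sun, H. Tyagi. The role of interactivity in structured estimation. *COLT*, 2022.
4. A. Agarwal, A. Beygelzimer, D. Hsu, J. Langford, M. Telgarsky. Scalable nonlinear learning with adaptive polynomial expansions. arXiv:1410.0440, 2014.
5. C. Amiraz, R. Krauthgamer, B. Nadler. Distributed sparse normal means estimation with sublinear communication. *Information and Inference*, 2022.
6. M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.
7. Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.
8. Y. Dagan, O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.
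9. Y. Han, A. Özgür, T. Weissman. Geometric lower bounds for distributed parameter estimation under communication constraints. *COLT*, 2018.
10. M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. *SODA*, 2020.
11. S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM J. Computing*, 2011.
12. K. Marton. A measure concentration inequality for contracting Markov chains. *GAFA*, 1996.
13. N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Computing*, 1993.
14. A. Pal. Optimal lower bounds for networked information aggregation. arXiv:2608.15472, 2026.
15. P.-M. Samson. Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. *Annals of Probability*, 2000.
16. O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NIPS*, 2014.
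17. J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

## A Proofs and other technical material

All the lower bounds follow from one statement: a cheap protocol cannot notice the deletion of variables that narrower expansions would not have reached.

For $U\subseteq[\ell]$, let $h_U$ consist of the terms of $h$ with $S\subseteq U$. Let $P_U$ be the law of one machine's sample when $h$ is replaced by $h_U$, and write $\mathbb E_U$ for its expectation. Let $Q_U^i$ be the law of the first $i$ rounds when every machine samples from $P_U$. Both laws depend on $\theta$ only through $\theta_U$.

**Theorem 3.** *Assume (1) and Case I or II. Fix $k\in[\ell]$ and $\varepsilon>0$, and put $V_i=\mathrm{cl}_{k-1}^{\,i}(\emptyset)$. For uniform $\theta$,*
$$\mathbb E_\theta\,\mathrm{TV}(Q^r_{[\ell]},Q^r_{V_r})=o(1),$$
*uniformly over $r$-round protocols of cost $C\le d^{-\varepsilon}C_k$. This remains true if all random coins are appended to the transcript.*

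We use two published inequalities. Matrix norms are operator norms.

**Transport inequality** ([12]; [15, Theorem 1]). Let $\lambda$ be uniform on $\{\pm1\}^n$, let $g$ be any law there, and let $(\mu,\mu')$ be either $(g,\lambda)$ or $(\lambda,g)$. There is a coupling $z\sim\mu$, $z'\sim\mu'$ with $\mathbb E\sum_t\Pr(z_t\ne z'_t\mid z)^2\le2\,\mathrm{KL}(g\|\lambda)$. Hence $\Delta(z):=z-\mathbb E[z'\mid z]$ satisfies
$$\mathbb E_\mu\|\Delta\|^2\le8\,\mathrm{KL}(g\|\lambda).\tag{2}$$

**Matrix Chernoff inequality** ([17, Theorem 1.1]). Let $X_e$ be independent $N\times N$ matrices with $0\preceq X_e\preceq KI$ and $\|\sum_e\mathbb EX_e\|\le K$. Then $\Pr(\|\sum_eX_e\|\ge tK)\le N(\mathrm e/t)^t$ for $t\ge1$. We always take $t=\ln^2d$ and $N\le d^{O(1)}$, so the failure probability is $d^{-\omega(1)}$.

### A.1 A single machine

By (1), $n$ and $C_k$ are at most polynomial in $d$, and $n\rho^2=O(\ln d)$. Take $d$ large enough that $\rho|h_U|\le1/4$ for all $U$, so that every $P_U$ has full support. Polynomials are always evaluated on the features selected by $\theta$. We write $\gamma$ for a quantity of the form $d^{\varepsilon/2+o(1)}/C_k$, whose $o(1)$ may change between occurrences.

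A *step* is a triple $(V,W,j)$ with $V\subset W\subseteq[\ell]$ and $j\in W\setminus V$, of the following form. Each case also has a truncation level $\Lambda$.

- In Case I, every $S\in\mathcal S$ containing $j$ has $|S\setminus V|\ge k$. Set $\Lambda=d^{\varepsilon/2}$.
- In Case II, $V=[j-k]$ and $W=[j]$. Set $\Lambda=d^{k(1-\beta)}$.

Fix a step and a value of $\theta_V$. Put $W'=W\setminus\{j\}$, $\sigma=\theta_{W'\setminus V}$ and $c=\theta_j$. Averages over $\sigma$ and $c$ are uniform. Let $L_U=dP_U/dP_V$ and $L=L_W$.

Split the sample into the columns $z_1,\dots,z_d\in\{\pm1\}^n$ of group $j$ and the rest $R$, which includes the labels. Under $P_U$ with $U\subseteq W'$, these columns are uniform and independent of one another and of $R$. For $j\in S\subseteq W$, put $v^S_t=y_t\chi_{S\setminus\{j\}}(x_t)$. Then
$$L=L_{W'}\prod_{t=1}^n(1+z_{c,t}\tanh w_t),\qquad \tanh w_t:=\frac{\rho\sum_{j\in S\subseteq W}\hat h(S)v_t^S}{1+\rho y_th_{W'}(x_t)}.$$
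The vector $w$ depends only on $(R,\sigma)$. Given these, $\ln L$ is affine in $z_c$ with gradient $w$, and $\mathbb E_V[L\mid R]=L_{W'}$. Since $w_t=\rho\sum_S\hat h(S)v_t^S+O(\rho^2)$,
$$ww^\top\preceq O(\rho^2)\Big(\sum_Sv^S(v^S)^\top+(\ln d)\,I\Big),\tag{3}$$
where the sum is over $S\in\mathcal S$ with $j\in S\subseteq W$.

**Lemma 4.** $P_W(L>\Lambda)\le\gamma$.

*Proof.* Under $P_V$, $L$ is a product of $n$ independent copies of $1+\xi$, where $\xi=\rho y(h_W-h_V)/(1+\rho yh_V)$. This variable has mean zero, size $O(\rho)$, and second moment $\rho^2\|h_W-h_V\|_{L^2}^2+O(\rho^3)$. For fixed $s>0$, Taylor's theorem gives
$$P_W(L>\Lambda)\le\Lambda^{-s}\,\mathbb E_VL^{1+s}=\Lambda^{-s}d^{\,s(1+s)\alpha\|h_W-h_V\|_{L^2}^2+o(1)}.$$
In Case I this is $d^{-s\varepsilon/2+o(1)}$, and $s$ can be arbitrarily large. In Case II the squared norm is $k$, and $s=\alpha^{-1/2}-1$ gives $d^{-k\beta+o(1)}$. $\square$

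The next lemma says that a machine's own sample does not single out the direction $w$ along which it should describe a column. Define the following functions of $R$, where $\Sigma$ is a set of values of $\sigma$:
$$\tau_\sigma=\max_{V\subseteq U\subseteq W'}\frac{L_U}{d^{|U\setminus V|}}\ge1,\qquad \tau_\Sigma=\max_{\sigma\in\Sigma}\tau_\sigma .$$

**Lemma 5.** *For each $c$ there is an event $\mathcal T_c$, determined by $(R,z_c)$ and of $P_V$-probability $1-d^{-\omega(1)}$, on which every nonempty $\Sigma$ satisfies*
$$\big\|\mathbb E_\sigma[\mathbf 1_\Sigma\min(L,\Lambda)\,ww^\top]\big\|\le d\,\gamma\,\tau_\Sigma .$$

*Proof in Case I.* Fix a set $S$ in (3), and let $N=d^{|S\setminus V|-1}\ge d^{k-1}$. Then $\mathbb E_\sigma v^S(v^S)^\top=\Phi\Phi^\top/N$, where the $n\times N$ matrix $\Phi$ has one column for each choice of the unknown indices in $S\setminus\{j\}$. Its rows are independent, have squared norm $N$, and have second-moment matrix $I$.

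Matrix Chernoff gives $\|\Phi^\top\Phi\|\le(n+N)\ln^2d$. By (3), the norm in the lemma is at most $\Lambda d^{o(1)}\rho^2(1+n/d^{k-1})\le d\gamma$.

*Proof in Case II.* Put $a=j-k$, so that $\sigma\in[d]^{k-1}$. The sum in (3) has one term, with $v_t=y_t\chi_{[j-1]}(x_t)$. Taking traces shows that a nonnegative combination of matrices $vv^\top$ has norm at least the sum of its coefficients. Thus the identity term in (3) costs only a factor $O(\ln d)$. Also $\rho^2(\tau+n\Lambda d^{1-k})\le2d\tau/C_k$ for $\tau\ge1$. It therefore suffices to prove
$$\big\|\mathbb E_\sigma[\mathbf 1_\Sigma\min(L,\Lambda)\,vv^\top]\big\|\le d^{o(1)}(\tau_\Sigma+n\Lambda d^{1-k}).\tag{4}$$

Fix a number $\tau\ge1$. For a prefix $s\in[d]^i$ with $0\le i\le k-1$, let
$$M_s=d^{1-k}\sum_{\sigma\text{ extending }s}\mathbf 1\{\tau_\sigma\le\tau\}\min(L,\Lambda)\,vv^\top .$$
At depth $k-1$ we have $\|M_s\|\le n\Lambda d^{1-k}$. At depth $i<k-1$ we have $M_s=\sum_{e\in[d]}M_{se}$. Condition on everything except group $a+i+1$. Then $M_{se}$ depends only on column $e$ of that group, so the summands are independent.

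To bound their mean, fix $\sigma$ extending $s$ and write
$$L=L_{[a+i]}\prod_t(1+\xi_tv_t),\qquad \xi_t=\frac{\rho y_tv_t\,(h_W-h_{[a+i]})(x_t)}{1+\rho y_th_{[a+i]}(x_t)}.$$
Both $v_t$ and $h_W-h_{[a+i]}$ are odd in variable $a+i+1$. So the conditioning fixes $\xi$ and $L_{[a+i]}$, and leaves $v$ uniform. The conditional mean of $Lvv^\top$ is therefore
$$L_{[a+i]}\big(\mathrm{diag}(1-\xi_t^2)+\xi\xi^\top\big)\preceq O(\ln d)\,L_{[a+i]}\,I.$$
The matrix $M_s$ vanishes unless $L_{[a+i]}\le\tau d^i$, and it has $d^{k-1-i}$ terms. Its conditional mean thus has norm $O(\tau\ln d)$.

Choose $K_{k-1}=O(\tau\ln d)+n\Lambda d^{1-k}$ to dominate both this mean and the leaves, and set $K_i=K_{i+1}\ln^2d$. At each prefix of depth $i<k-1$, apply matrix Chernoff conditionally to the summands $M_{se}\mathbf 1\{\|M_{se}\|\le K_{i+1}\}$. Take a union bound over the polynomially many prefixes. Outside an event of probability $d^{-\omega(1)}$, induction from the leaves gives $\|M_s\|\le K_i$ at every depth $i$.

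Finally, take a union bound over the powers of two $\tau\le2n\Lambda$. If $\tau_\Sigma\le n\Lambda$, rounding $\tau_\Sigma$ up to such a power proves (4). Otherwise (4) follows from the trivial bound $n\Lambda$. $\square$

Write $\delta(p,q)=(\sqrt p-\sqrt q)^2$. This function is jointly convex and homogeneous of degree one, hence subadditive, and $\delta(p,q)\le p+q$. In the next lemma, $A$ represents what a machine has already revealed, and $\mathcal B$ its next message.

**Lemma 6.** *There is a measure $\nu$ on samples, depending only on the step and $\theta_V$, with total mass at most $\gamma$ and the following property. Let $A$ be a nonempty set of samples, and let $\mathcal B$ partition $A$ into at most $2^b$ cells, where $b\ge1$. Put*
$$\Sigma=\{\sigma:P_U(A)\le2P_V(A)\text{ whenever }V\subseteq U\subseteq W'\}.$$
*Then*
$$\mathbb E_{\sigma,c}\Big[\mathbf 1_\Sigma\sum_{B\in\mathcal B}\delta\big(P_W(B),P_{W'}(B)\big)\Big]\le\nu(A)+\gamma\,P_V(A)\Big(b+\ln\frac1{P_V(A)}\Big).$$

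*Proof.* Define
$$D=L\,\mathbf 1\{L>\Lambda\}+4\Lambda n^2\,\mathbf 1\{\mathcal T_c\text{ fails}\},\qquad \nu(B)=\mathbb E_{\sigma,c}\mathbb E_V\big[\mathbf 1_B\,(D+\mathbb E_V[D\mid R])\big].$$
Lemmas 4 and 5 bound the mass of $\nu$. We may assume that $\Sigma$ is nonempty.

Fix a cell $B$ and let $p=P_V(B\mid R)$. When $p>0$, let $g_c$ be the law of $z_c$ under $P_V$ given $R$ and $B$. The conditional law of all $d$ columns has divergence $\ln(1/p)$ from the uniform product law. Hence
$$\sum_c\mathrm{KL}(g_c\|\lambda)\le\ln(1/p).\tag{5}$$
Moreover,
$$P_W(B)=\mathbb E_V[p\,\mathbb E_{g_c}L],\qquad P_{W'}(B)=\mathbb E_V[p\,\mathbb E_\lambda L],$$
where the inner expectations integrate $z_c$ with $R$ fixed.

Let $\tilde L=L$ when $L\le\Lambda$, and $\tilde L=\Lambda(1+\ln(L/\Lambda))$ otherwise. Then $0\le L-\tilde L\le L\mathbf 1\{L>\Lambda\}$, so subadditivity gives
$$\delta\big(P_W(B),P_{W'}(B)\big)\le\mathbb E_V\Big[p\,\delta(\mathbb E_{g_c}\tilde L,\mathbb E_\lambda\tilde L)+p\,(\mathbb E_{g_c}+\mathbb E_\lambda)\big[L\mathbf 1\{L>\Lambda\}\big]\Big].\tag{6}$$

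As a function of $\ln L$, $\tilde L$ is convex with derivative $\min(L,\Lambda)\le\tilde L$. For either ordering $(\mu,\mu')$ of $(g_c,\lambda)$, take the coupling in (2) and call its displacement $\Delta_\mu$. Convexity and Cauchy–Schwarz give
$$\mathbb E_\mu\tilde L-\mathbb E_{\mu'}\tilde L\le\mathbb E_\mu[\min(L,\Lambda)\langle w,\Delta_\mu\rangle]\le(\mathbb E_\mu\tilde L)^{1/2}\big(\mathbb E_\mu[\min(L,\Lambda)\langle w,\Delta_\mu\rangle^2]\big)^{1/2}.$$
Use the ordering for which the left side is nonnegative. Since $\delta(q,q')\le(q-q')^2/q$,
$$\delta(\mathbb E_{g_c}\tilde L,\mathbb E_\lambda\tilde L)\le\sum_{\mu\in\{g_c,\lambda\}}\mathbb E_\mu[\min(L,\Lambda)\langle w,\Delta_\mu\rangle^2].$$

The couplings do not depend on $\sigma$. We may therefore multiply by $\mathbf 1_\Sigma$ and average over $\sigma$ inside the quadratic form. On $\mathcal T_c$, Lemma 5 bounds the resulting integrand by $d\gamma\tau_\Sigma\|\Delta_\mu\|^2$. Off $\mathcal T_c$, it is at most $4\Lambda n^2$.

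Now average over $c$, and apply (2) and (5). The exceptional terms, together with the last term of (6), contribute at most $\nu(B)$. With $\eta(p)=p\ln(1/p)$, we obtain
$$\mathbb E_{\sigma,c}\big[\mathbf 1_\Sigma\,\delta(P_W(B),P_{W'}(B))\big]\le\nu(B)+\gamma\,\mathbb E_V[\tau_\Sigma\,\eta(p)].\tag{7}$$

Bounding a maximum by a sum gives
$$\tau_\Sigma\le\sum_{V\subseteq U\subseteq W'}\mathbb E_{\theta_{U\setminus V}}\big[\mathbf 1\{P_U(A)\le2P_V(A)\}\,L_U\big].$$
For these $U$ we have $p=P_U(B\mid R)$. Concavity of $\eta$ then gives $\mathbb E_V[L_U\eta(p)]\le\eta(P_U(B))$.

Apply the inequality $\eta(s)\le s\ln(1/q)+q$ with $q=2^{-b}P_V(A)$. Whenever $P_U(A)\le2P_V(A)$, it yields
$$\sum_{B\in\mathcal B}\eta(P_U(B))\le3P_V(A)\Big(b+\ln\frac1{P_V(A)}\Big).$$
Summing (7) over $B$ finishes the proof, since there are at most $2^\ell$ sets $U$. $\square$

### A.2 Induction over rounds

In a deterministic protocol, the inputs producing a partial transcript $\pi$ form a rectangle $\prod_uA_u(\pi)$, with one factor per machine. The next lemma passes from closeness of transcript laws to closeness of all these factors at once.

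**Lemma 7.** *Let $Q,Q'$ be the transcript laws when all machines sample independently from $P$, or all from $P'$, where both have full support. Let $\mathcal E$ be the set of transcripts for which $P'(A_u)/P(A_u)\notin[1/2,2]$ for some $u$. Then $Q(\mathcal E)\le18\,\mathrm{TV}(Q,Q')$.*

*Proof.* Let $\bar Q$ be the transcript law when machines sample independently from $(P+P')/2$. By the AM–GM inequality,
$$\bar Q(\pi)=\prod_u\frac{P(A_u)+P'(A_u)}2\ge\sqrt{Q(\pi)Q'(\pi)}\ge\min\{Q(\pi),Q'(\pi)\}.$$
On $\mathcal E$, one factor improves this by at least $3/(2\sqrt2)>18/17$. Summing over $\pi$ gives $\sum_{\pi\in\mathcal E}\min\{Q(\pi),Q'(\pi)\}\le17\,\mathrm{TV}(Q,Q')$. The probability $Q(\mathcal E)$ exceeds this sum by at most $\mathrm{TV}(Q,Q')$. $\square$

*Proof of Theorem 3.* Our bounds are uniform over deterministic protocols, so we may fix all coins. At most $C$ machines speak in any execution. Replacing each first-time speaker by the next unused machine changes no transcript law, so we may assume there are at most $C$ machines.

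We prove by induction on $i$ that
$$\mathbb E_\theta\mathrm{TV}(Q_U^i,Q_{V_i}^i)=o(1)\qquad\text{for all }U\supseteq V_i.\tag{8}$$
This is trivial for $i=0$. For $i\ge1$, it suffices to prove $\mathbb E_\theta\mathrm{TV}(Q_W^i,Q_{W'}^i)=o(1)$ for every step with $V\supseteq V_{i-1}$, for the following reasons.

- In Case I, delete the elements $j$ of $U\setminus V_i$ one at a time, taking $V=V_{i-1}$. Each deletion is a step because $j\notin\mathrm{cl}_{k-1}(V_{i-1})$.
- In Case II, $P_U$ depends only on the longest prefix contained in $U$. Shorten that prefix one element at a time. Each deleted $j$ exceeds $i(k-1)$, so $[j-k]\supseteq V_{i-1}$.

Fix such a step. Let $K_U(\pi)$ be the law of round $i$ under $P_U$, given the earlier transcript $\pi$. The triangle inequality and (8) for $i-1$ give
$$\mathbb E_\theta\mathrm{TV}(Q_W^i,Q_{W'}^i)\le o(1)+\mathbb E_\theta\,\mathbb E_{\pi\sim Q_V^{i-1}}\mathrm{TV}(K_W(\pi),K_{W'}(\pi)).\tag{9}$$
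Call $(\theta,\pi)$ *good* if $P_U(A_u)/P_V(A_u)\in[1/2,2]$ for every machine $u$ and every $V\subseteq U\subseteq W$. By Lemma 7 and the induction hypothesis, the pair in (9) is good with probability $1-o(1)$.

Given $\pi$, the speakers are independent. The message of speaker $u$ partitions $A_u$ into a family $\mathcal B_u$ of at most $2^{b_u}$ cells, where $\sum_ub_u\le C$. The squared Hellinger distance $\sum\delta$ bounds $\mathrm{TV}^2$ and is subadditive over products. Normalizing two nonzero vectors $p,q$ leaves them at distance at most $2\|p-q\|/\|p\|$. Applying this to the vectors of square roots of cell probabilities, every good pair satisfies
$$\mathrm{TV}(K_W,K_{W'})^2\le\sum_{u\text{ speaks}}\frac8{P_V(A_u)}\sum_{B\in\mathcal B_u}\delta\big(P_W(B),P_{W'}(B)\big).$$

Under $Q_V^{i-1}$, the pair $(\sigma,c)$ remains uniform given $(\theta_V,\pi)$. Goodness puts $\sigma$ in the set $\Sigma$ of Lemma 6 for each $A_u$. That lemma therefore gives
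$$\mathbb E\big[\mathbf 1_{\rm good}\mathrm{TV}(K_W,K_{W'})^2\big]\le8\,\mathbb E\Big[\sum_u\frac{\nu(A_u)}{P_V(A_u)}+\gamma C+\gamma\sum_u\ln\frac1{P_V(A_u)}\Big].$$

The rectangles partition the product space. So for each $u$ and $\theta_V$,
$$\mathbb E_\pi\frac{\nu(A_u)}{P_V(A_u)}=\sum_\pi\nu(A_u)\prod_{u'\ne u}P_V(A_{u'})$$
equals the total mass of $\nu$, which is at most $\gamma$. Also $\sum_u\ln(1/P_V(A_u))=\ln(1/Q_V^{i-1}(\pi))$. Its mean is the entropy of the transcript, which is at most $C$.

The whole bound is thus $O(\gamma C)\le d^{-\varepsilon/2+o(1)}$. Cauchy–Schwarz and (9) complete the induction. $\square$

### A.3 Proofs of the main results

*Proof of Theorem 1.* For $k=k_r(h)$, the set $V_r$ in Theorem 3 omits some variable. Under $Q^r_{V_r}$, the transcript is independent of that coordinate of $\theta$. Hence the true success probability is at most $1/d+o(1)$, which proves the lower bound.

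For the upper bound, first consider raw data. By Hoeffding's inequality, $O(\rho^{-2}\ln d)$ examples estimate all $O(d^\ell)$ relevant correlations to within $\rho\min_{S\in\mathcal S}|\hat h(S)|/3$, with probability $1-o(1)$. This determines $\theta$ at cost $O(d\rho^{-2}\ln d)$.

It remains to show, for any $k$, that a round of Algorithm 1 succeeds with probability $1-o(1)$ at cost $d^{k\beta+o(1)}/(n\rho^2)$. The machines are fresh, so we may condition on the earlier rounds being correct.

*Case I.* Discard one example if necessary to make $n$ odd. A wrong completion gives an unbiased sign. The right completion gives the majority of $n$ independent signs of mean $s=\rho\hat h(S)$. The mean of this majority is an odd function of $s$, with derivative
$$n2^{1-n}\binom{n-1}{(n-1)/2}(1-s^2)^{(n-1)/2}.$$
Its magnitude is therefore $\Omega(\min\{1,\rho\sqrt n\})$. By Hoeffding's inequality, $O(\ln d/\min\{1,n\rho^2\})$ speakers suffice. Each sends $O(d^k)$ bits, which gives the claimed cost because $n\rho^2=o(\ln d)$.

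*Case II.* Replace $k$ by the number of remaining groups if that is smaller. Consider a candidate path through the next $k$ groups whose longest correct prefix has length $q$. For one example, let $v_1,\dots,v_k$ be $y$ times the successive monomials on the path. Their joint density relative to the uniform law is
$$1+\rho(v_1+\dots+v_q).\tag{10}$$
Indeed, a nonempty even product of the $v_i$ is a nonconstant monomial in $x$. An odd product of three or more is $y$ times a monomial whose groups do not form a prefix. Both have mean zero.

By (10), the last $k-q$ coordinates are uniform and independent of all the others. Each passes its threshold with probability at most $1/d$. The sum of the first $q$ coordinates has moment generating function
$$(\cosh s)^q(1+q\rho\tanh s)\le \mathrm e^{q(s^2/2+\rho s)},\qquad s\ge0.$$
A Chernoff bound shows that these $q$ coordinates all pass with probability at most $d^{-q\beta+o(1)}$. Hence each wrong path survives with probability at most $d^{-k\beta-(1-\beta)+o(1)}$.

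For the right path, fix $\zeta>0$ and replace $\rho$ in (10) by $\rho'=(1+\zeta)\sqrt{2\ln d/n}$. Under the resulting $n$-example law $P'$, the path survives with probability $1-o(1)$, by Chebyshev's inequality. The divergence from the true law $P$ is
$$\mathrm{KL}(P'\|P)=n\big(\tfrac k2(\rho'-\rho)^2+O(\rho^3)\big)=\big(k(1+\zeta-\sqrt\alpha)^2+o(1)\big)\ln d.$$
Every event $G$ satisfies $P'(G)\ln(1/P(G))\le\mathrm{KL}(P'\|P)+\ln2$. Since $\zeta$ is arbitrary, the right path survives under $P$ with probability at least $d^{-k\beta-o(1)}$.

At any node, all children but one use independent uniform columns. The number that pass is thus dominated by $1+\mathrm{Bin}(d,1/d)$. By a union bound over nodes, a speaker exceeds its list limit with probability $d^{-\omega(1)}$.

Use $\lceil d^{k\beta+\varepsilon}\rceil$ speakers, where $0<\varepsilon<1-\beta$. With probability $1-o(1)$, the right path receives at least $d^{\varepsilon/2}$ votes. Each wrong path has $o(1)$ expected votes, so it receives more than $\ln^2d$ with probability $d^{-\omega(1)}$. The right path therefore wins with probability $1-o(1)$. The cost is $d^{k\beta+\varepsilon+o(1)}$, where $\varepsilon$ is arbitrarily small and $n\rho^2=\Theta(\ln d)$. $\square$

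*Proof of Corollary 2.* By Theorem 3, it suffices to argue under $Q_V^r$. There, given $\theta_V$ and the transcript, the other coordinates of $\theta$ are uniform.

For (a), the claim follows from the triangle inequality if $\|\hat f\|_{L^2}>2\rho\|h\|_{L^2}$. Otherwise, fix $S\not\subseteq V$. The corresponding monomial of $f_\theta$ is conditionally uniform among at least $d$ orthonormal functions. By Bessel's inequality, its coefficient in $\hat f$ has conditional mean square $O(\rho^2/d)$. All these coefficients are therefore $o(\rho)$ with probability $1-o(1)$, and Parseval's identity gives the claim.

For (b), the top monomial is conditionally uniform among $d^{\,\ell-r(k-1)}$ possibilities. $\square$
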